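\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\Xc}{(X_k)_{k\in\mathbb{N}_0}}
\newcommand{\cube}{\{0,1\}^\ell}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem*{thmchar}{Theorem \ref{thm:char}}
\newtheorem*{thmident}{Theorem \ref{thm:ident}}

\begin{document}

\title{Recovering coupled signals from their sum: A short proof of
identifiability for vector norm dependent Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jula Vanegas, Eltzner, Rudolf, Dura,
Lehnart and Munk that the parameters of a vector norm dependent Markov chain
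can be recovered from the transition matrix of its sum process. Each row of
that matrix defines a monic polynomial. Its roots are the unknown
probabilities, and their multiplicities tell which is which. The argument is
constructive, uses no calculus and covers the whole closed parameter cube. It
also explains why one inequality must be imposed when the number of signals is
even. In addition, we shorten the proof that these chains are exactly the
permutation invariant and conditionally independent ones.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

An electrical recording from a membrane with several ion channels shows how
many channels are open, but not which ones. To study the interaction of
channels from such data, \citet{JV2024} introduced \emph{vector norm dependent}
(VND) Markov chains. There are $\ell$ signals, each either closed ($0$) or open
($1$). If $r$ of them are open, then in the next step, independently of each
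other, every closed signal stays closed with probability $\lambda_r$ and every
open signal stays open with probability $\eta_r$. The number of open signals is
again a Markov chain, with a transition matrix $Q=(q_{r,j})$.

Inference in this model rests on their \emph{inverse lumping identifiability}
theorem \citep[Theorem~2.23]{JV2024}: the matrix $Q$ determines all $2\ell$
parameters, subject to $\lambda_{\ell/2}\ge 1-\eta_{\ell/2}$ when $\ell$ is
even. The original proof starts from a combinatorial formula for $q_{r,j}$ and
compares two solutions through $q_{r,0}$, $q_{r,1}$ and $q_{r,2}$. Elimination
leads to an equation with the real exponent $\alpha=\ell/r$, whose zeros are
counted with the help of three derivatives, separately for $\alpha>2$,
$\alpha=2$ and $\alpha<2$.

\subsection{Contribution of this paper}

We replace this calculation by the identity
\begin{equation}\label{eq:key}
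  \sum_{j=0}^{\ell} q_{r,j}\,(t-1)^j\,t^{\ell-j}
  \;=\;(t-\eta_r)^{r}\,\bigl(t-(1-\lambda_r)\bigr)^{\ell-r},
\end{equation}
which results from taking the expectation of a single product. The left-hand
side is known once $Q$ is, and the parameters can be read off from the
right-hand side. This gives the identifiability theorem in full, stated below
as Theorem~\ref{thm:ident}. Its proof, in Appendix~\ref{app:ident}, uses only
the definition of the model and the fact that a polynomial determines its roots
with their multiplicities. Parameter values $0$ and $1$ need no separate
treatment.

We also give a one-paragraph proof of the characterization of VND chains
\citep[Theorem~2.19]{JV2024}, see Theorem~\ref{thm:char}. It needs none of the
three auxiliary lemmas of the original. The two proofs do not depend on each
other.

\subsection{Literature review}

The model and both theorems are due to \citet{JV2024}, and we know of no
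earlier proof of the identifiability theorem other than theirs.
\citet{Requadt2024} quote it and use identifiability to obtain consistency of a
minimum distance estimator. \citet{RequadtLi2026} prove characterization and
identifiability results for a continuous-time analogue. There only one signal
switches at a time, so the sum is a birth--death process whose rates are known
multiples of the parameters. That argument does not apply in discrete time,
where several signals may switch in one step. Count processes of the same form
as the sum process were studied by \citet{WeissPollett2014} as binomial
autoregressions with density dependent thinning.

The tool behind \eqref{eq:key} is classical. The generating function $G$ of a
sum of independent Bernoulli variables splits into linear factors, see the
survey of \citet{TangTang2023}, and the law of the sum determines the success
probabilities up to order, see \citet[Lemma~1]{DP2015}. The polynomial in
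\eqref{eq:key} is $t^\ell G(1-1/t)$, a normalization which keeps the degree
equal to $\ell$ for all parameter values. Our contribution is the observation
that this factorization, applied row by row, settles the inverse lumping
problem. We derive it directly and use none of the cited results in the proofs.

\section{Theoretical framework}\label{sec:theory}

\subsection{Setup}

Fix $\ell\in\mathbb{N}$ and put $[\ell\,]:=\{0,\dots,\ell\}$. Let $\Xc$ be a
homogeneous Markov chain on $\cube$ with coordinates
$X_k^{(1)},\dots,X_k^{(\ell)}$ and transition matrix $M=(m_{x,y})$. We write
$\Prob_x$ and $\E_x$ for probability and expectation when the chain starts in
$x$. As usual, a transition probability $\Prob(X_{k+1}=y\mid X_k=x)$ means
$m_{x,y}=\Prob_x(X_1=y)$, and so is defined for every $x$. The number of ones
in $x$ is $\Vert x\Vert_1$, and the \emph{sum process} is
$S_k:=\Vert X_k\Vert_1$.

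\subsection{Vector norm dependency}\label{sec:vnd}

\begin{defi}[Vector norm dependency]\label{def:vnd}
The chain $\Xc$ is \emph{vector norm dependent} with parameters
$\lambda_0,\dots,\lambda_{\ell-1},\eta_1,\dots,\eta_\ell\in[0,1]$ if, for every
$x\in\cube$ and $r=\Vert x\Vert_1$, the coordinates of $X_1$ are independent
under $\Prob_x$ and
\[
  \Prob_x\bigl(X_1^{(i)}=1\bigr)=
  \begin{cases}
    \eta_r & \text{if } x^{(i)}=1,\\
    1-\lambda_r & \text{if } x^{(i)}=0.
  \end{cases}
\]
\end{defi}

\begin{rem}
This is the model of \citet[Definition~2.14]{JV2024}. They introduce
$\lambda_r$ (for $b=0$) and $\eta_r$ (for $b=1$) as
\begin{equation}\label{eq:cond}
  \Prob\bigl(X_{k+1}^{(i)}=b\mid X_k^{(i)}=b,\ \Vert X_k\Vert_1=r\bigr),
\end{equation}
assumed not to depend on $i$ and $k$, and require $m_{x,y}$ to be the product
of the corresponding one-coordinate probabilities. That product is the law in
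Definition~\ref{def:vnd}. Conversely, under Definition~\ref{def:vnd} the
probability $\Prob_x(X_1^{(i)}=b)$ is the same for all $x$ with $x^{(i)}=b$ and
$\Vert x\Vert_1=r$. Averaging over these $x$ shows that \eqref{eq:cond} equals
$\lambda_r$ or $\eta_r$, respectively, whenever the conditioning event has
positive probability. On null events we assign it these values.
\end{rem}

The model can be described by two structural properties. For a permutation
$\sigma$ of $\{1,\dots,\ell\}$, define $\sigma x$ by
$(\sigma x)^{(\sigma(i))}=x^{(i)}$.

\begin{defi}[Permutation invariance and conditional independence]
The chain $\Xc$ is \emph{permutation invariant} if
$m_{\sigma x,\sigma y}=m_{x,y}$ for all $x,y,\sigma$. It is
\emph{conditionally independent} if the coordinates of $X_1$ are independent
under every $\Prob_x$.
\end{defi}

The next result is proven in Appendix~\ref{app:char}. \citet{JV2024} state it
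for permutation invariant initial distributions. With the conventions above,
the initial distribution plays no role.

\begin{thm}[Characterization]\label{thm:char}
A Markov chain on $\cube$ is vector norm dependent if and only if it is
permutation invariant and conditionally independent.
\end{thm}

\subsection{Inverse lumping and identifiability}\label{sec:ident}

Let $\Xc$ be vector norm dependent and let $\Vert x\Vert_1=r$. Under $\Prob_x$
the variable $S_1$ is a sum of $\ell$ independent Bernoulli variables, $r$ with
mean $\eta_r$ and $\ell-r$ with mean $1-\lambda_r$. Hence
\begin{equation}\label{eq:Q}
  q_{r,j}:=\Prob_x(S_1=j),\qquad r,j\in[\ell\,],
\end{equation}
does not depend on the choice of $x$. It follows that
$\Prob(S_{k+1}=j\mid X_0,\dots,X_k)=q_{S_k,j}$ is a function of $S_k$ alone, so
the sum process is a Markov chain with transition matrix
$Q=(q_{r,j})_{r,j\in[\ell\,]}$. Passing from $M$ to $Q$ is called lumping, and
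the \emph{inverse lumping problem} is to recover $M$ from $Q$. The following
theorem solves it and is proven in Appendix~\ref{app:ident}.

\begin{thm}[Inverse lumping identifiability]\label{thm:ident}
Let $Q$ be the transition matrix of the sum process of a vector norm dependent
Markov chain on $\cube$. If $\ell$ is even, assume
$\lambda_{\ell/2}\ge 1-\eta_{\ell/2}$. Then $Q$ uniquely determines
$\lambda_0,\dots,\lambda_{\ell-1},\eta_1,\dots,\eta_\ell\in[0,1]$, and hence
$M$.
\end{thm}

\begin{example}
Let $\ell=3$ and suppose that the row of $Q$ with index $r=1$ is
$(0,\frac14,\frac12,\frac14)$. The left-hand side of \eqref{eq:key} is
\[
  \tfrac14(t-1)t^2+\tfrac12(t-1)^2t+\tfrac14(t-1)^3
  =(t-1)\bigl(t-\tfrac12\bigr)^2 .
\]
The simple root gives $\eta_1=1$ and the double root gives
$1-\lambda_1=\frac12$.
\end{example}

\begin{rem}
The condition for even $\ell$ cannot be dropped. For $r=\ell/2$ the means
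$\eta_r$ and $1-\lambda_r$ occur equally often, so interchanging them does not
change $Q$. This is the substitution
$(\lambda_r,\eta_r)\mapsto(1-\eta_r,1-\lambda_r)$ already found by
\citet{JV2024}. The proof shows that there is no other ambiguity.
\end{rem}

\section{Discussion and Outlook}

Identifiability holds because the two probabilities that govern row $r$ occur
$r$ and $\ell-r$ times, and the law of the sum retains these counts. The labels
are lost only when the counts agree.

Our proof uses whole rows of $Q$, whereas the original uses three entries of
each. This is what lets it include the boundary of the parameter cube. The
original calculation divides by $\lambda_r$ and $1-\eta_r$, and if $\eta_r=1$
with $3\le r<\ell$, then $q_{r,0}=q_{r,1}=q_{r,2}=0$ whatever $\lambda_r$ is.
Identity \eqref{eq:key} still recovers $\lambda_r$ in that case.

Like the original theorem, the result concerns an exactly known matrix $Q$ and
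a known $\ell$. Multiple roots are sensitive to perturbation, so the use of
\eqref{eq:key} with an estimated matrix would need a separate analysis.

\appendix

\section{Proofs of Section~\ref{sec:theory}}

Each theorem is restated before its proof.

\subsection{Proof of Section~\ref{sec:vnd}}\label{app:char}

\begin{thmchar}
A Markov chain on $\cube$ is vector norm dependent if and only if it is
permutation invariant and conditionally independent.
\end{thmchar}

\begin{proof}
Both sides include conditional independence, so assume it and put
$p_i(x):=\Prob_x(X_1^{(i)}=1)$. Permutation invariance says that $\sigma X_1$
under $\Prob_x$ has the same law as $X_1$ under $\Prob_{\sigma x}$. These are
product laws, so they agree exactly when their marginals do. Permutation
invariance is therefore equivalent to
\begin{equation}\label{eq:orbit}
  p_{\sigma(i)}(\sigma x)=p_i(x)\qquad\text{for all } i,\ x,\ \sigma .
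\end{equation}
Given $(i,x)$ and $(j,z)$, there is a permutation with $\sigma(i)=j$ and
$\sigma x=z$ if and only if $x^{(i)}=z^{(j)}$ and
$\Vert x\Vert_1=\Vert z\Vert_1$: send $i$ to $j$, and match the remaining ones
with ones and zeros with zeros. Thus \eqref{eq:orbit} says that $p_i(x)$
depends only on $x^{(i)}$ and $\Vert x\Vert_1$, which is
Definition~\ref{def:vnd}.
\end{proof}

\subsection{Proof of Section~\ref{sec:ident}}\label{app:ident}

\begin{thmident}
Let $Q$ be the transition matrix of the sum process of a vector norm dependent
Markov chain on $\cube$. If $\ell$ is even, assume
$\lambda_{\ell/2}\ge 1-\eta_{\ell/2}$. Then $Q$ uniquely determines
$\lambda_0,\dots,\lambda_{\ell-1},\eta_1,\dots,\eta_\ell\in[0,1]$, and hence
$M$.
\end{thmident}

\begin{proof}
Fix $r\in[\ell\,]$ and $x\in\cube$ with $\Vert x\Vert_1=r$. The vector $X_1$
consists of $S_1$ ones and $\ell-S_1$ zeros, so for every real $t$
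\[
  (t-1)^{S_1}\,t^{\ell-S_1}=\prod_{i=1}^{\ell}\bigl(t-X_1^{(i)}\bigr).
\]
Apply $\E_x$, using \eqref{eq:Q} on the left and independence on the right:
\[
  \sum_{j=0}^{\ell}q_{r,j}\,(t-1)^j\,t^{\ell-j}
  =\prod_{i=1}^{\ell}\bigl(t-\E_xX_1^{(i)}\bigr)
  =(t-\eta_r)^{r}\,\bigl(t-(1-\lambda_r)\bigr)^{\ell-r},
\]
where a factor with exponent zero is omitted. Hence $Q$ determines this
polynomial, and with it the roots and their multiplicities.

For $r=0$ the only root is $1-\lambda_0$, and for $r=\ell$ it is $\eta_\ell$.
Let $0<r<\ell$. If there is only one root, then $\eta_r$ and $1-\lambda_r$ both
equal it. If there are two, then $\eta_r$ is the root of multiplicity $r$ and
$1-\lambda_r$ is the other one. This distinguishes them unless $r=\ell/2$, and
in that case $\eta_r$ is the larger root, since $\eta_r\ge1-\lambda_r$ by
assumption. So all parameters are determined, and they specify $M$ by
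Definition~\ref{def:vnd}.
\end{proof}

\end{document}
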